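# Limits to Bayesian Updating by Local Computations on General State Spaces

Claude

*Autonomous unpublished manuscript*

## Summary

The propagation scheme of Jensen, Lauritzen and Olesen (1990) extends to general state spaces when all tables are densities. We allow arbitrary Markov kernels on Polish spaces, with exact observations as findings. Given the prior marginals, a sequential local scheme remains correct. However, no measurable, model-independent operation can absorb from two branches if the messages lie in Polish spaces and depend on the tables only near the observed values. For measurable schemes that pass posterior distributions on a fixed schedule, we determine the worst-case number of rounds on every tree. Collecting evidence on a star with $k$ leaves takes $2k-1$ rounds, against one with densities. If measurability is dropped, the existence of a rule for combining two discrete posteriors is independent of the usual axioms of set theory.

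**Key words:** Absorption, causal probabilistic network, junction tree, likelihood principle, lower bound, parallel computation, undominated model.

## 1 Introduction

Local computation on junction trees (Lauritzen and Spiegelhalter 1988) was given an object-oriented form by Jensen, Lauritzen and Olesen (1990), henceforth JLO. Their belief universes apply the same operations whatever the model, and different branches of the tree can work in parallel. Both features rest on absorption. Let $X$ have prior $\pi$, and let two conditionally independent findings give it the posteriors $\mu_1$ and $\mu_2$. Absorption forms the joint posterior $\mu$ as

$$\frac{d\mu}{d\pi}\propto\frac{d\mu_1}{d\pi}\,\frac{d\mu_2}{d\pi}. \tag{1}$$

Section 5 of JLO carries the scheme to Polish spaces, assuming densities with respect to a fixed measure at each node. This excludes deterministic relations between continuous nodes, for which the derivatives in (1) need not exist. We ask whether another operation can take the place of (1).

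Several special classes have been treated. Lauritzen and Jensen (2001) allow deterministic linear relations in conditional Gaussian networks. Wu *et al.* (2018) use lexicographic likelihoods for mixtures of atoms and densities, and Radul and Alexeev (2021) keep track of base measures and tangent spaces. Shan and Ramsey (2017) disintegrate symbolically, while Boura and Peharz (2026) propagate measures numerically through deterministic mechanisms. For arbitrary kernels, the closest work we know is the sequential filter and smoother of Fritz *et al.* (2024) for hidden Markov models.

On the negative side, Ackerman *et al.* (2019) show that conditioning can be non-computable. The obstruction found here remains when conditioning, and every other measurable operation, is free of charge.

Section 2 fixes the notation, and Section 3 gives two schemes that need no densities. Section 4 contains the main result: the posterior given $k$ findings cannot be measurably recovered from local summaries of all their proper subsets. Section 5 deduces the number of rounds needed when posteriors are passed on a fixed schedule. Section 6 treats non-measurable rules.

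## 2 Definitions and Notation

All state spaces are Polish, and $\mathcal P(\mathcal X)$ is the Polish space of probability measures on $\mathcal X$. *Measurable* means universally measurable, which includes Borel. We write $C=\{0,1\}^{\mathbf N}$, with digitwise addition modulo 2 and the uniform distribution. This space is homeomorphic to a subset of the real line. Standard facts about Borel sets are taken from Kechris (1995).

### 2.1 Basic operations

#### 2.1.1 Conditioning

For a joint law $\rho$ on $\mathcal X\times\mathcal Y$, let $\rho(\cdot\mid y)$ be a conditional distribution chosen to be Borel in $(\rho,y)$. To obtain one, identify both spaces with closed subsets of $C$ by Borel isomorphisms. Condition on the first $n$ digits of $y$ and take the weak limit, using a default value if it does not exist. By martingale convergence this is a version of the conditional distribution.

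Conditioning can be iterated. If the random measure $\nu$ is the law of $(X,Y)$ given $Z$, then $\nu(\cdot\mid Y)$ is almost surely the law of $X$ given $(Y,Z)$.

#### 2.1.2 Calibration

Let $\nu$ be a distribution for a set of nodes $V$, and $\eta$ a distribution for $S\subseteq V$. *Calibration* to $\eta$ replaces $\nu$ by

$$\int \nu(\cdot\mid x_S)\,\eta(dx_S).$$

This operation is also Borel.

### 2.2 The updating problem

A *network* is a finite directed acyclic graph with a Markov kernel for each node given its parents. A *junction tree* for it is a tree of sets of nodes, called *universes*. Each node lies in some universe together with its parents, and the universes containing a given node form a subtree. Intersections of neighbours are *separators*. The nodes on the two sides of a separator $S$ are conditionally independent given $X_S$. This follows from the global Markov property, which needs no densities (Lauritzen *et al.* 1990).

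A *finding* in a universe is the observed value of some of its nodes. For a set $I$ of universes, $Y_I$ denotes their findings. The *belief* $\beta_V^I$ is the law of $X_V$ given $Y_I$.

Initially each universe holds its prior marginal and its own finding, if any. The operations of a scheme may depend on the tree, the state spaces and which nodes are observed. They may depend on the tables only through what a universe holds or receives. A scheme is *correct* if, in every network considered, it returns the required belief for almost all findings.

### 2.3 Sensors

Fix a node $X$ with prior $\pi$ on $\mathcal X$. A *sensor* is a law $\rho$ on $\mathcal X\times\mathcal Y$ with first marginal $\pi$. Sensors $\rho_1,\ldots,\rho_k$ define a network in which $Y_1,\ldots,Y_k$ are children of $X$ and $(X,Y_j)$ has law $\rho_j$. One junction tree for it is the star with centre $\{X\}$ and leaves $\{X,Y_j\}$. We write $\mu_j$ for the law of $X$ given $Y_j$.

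## 3 Propagation without Densities

### 3.1 Sequential propagation

The first scheme is a tree version of filtering followed by smoothing, cf. Fritz *et al.* (2024).

**Lemma 1** *Let $V$ and $W$ be neighbours with separator $S$. Let $I\subseteq J$, with $J\setminus I$ on the side of $W$. Calibrating $\beta_V^I$ to $\beta_S^J$ gives $\beta_V^J$ almost surely.*

**Proof** The two sides are independent given $X_S$, and each finding is a function of one side. Hence $X_V$ is independent of $Y_{J\setminus I}$ given $(X_S,Y_I)$. The law of $X_V$ given $(X_S,Y_J)$ is therefore $\beta_V^I(\cdot\mid X_S)$. Take its conditional expectation given $Y_J$. □

**Theorem 1** *Take a walk in the junction tree that visits every universe with a finding and ends at $R$. At each step, calibrate the universe entered to the separator marginal of the universe left. Then, on a first visit, condition on its finding; do this also at the starting point. At the end $R$ holds its belief given all findings. After a further pass of calibrations away from $R$, every universe does.*

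**Proof** Suppose the walk moves from $W$ to $V$, and $W$ holds its belief given all findings entered so far. The findings that $V$ lacks were entered after its last visit, or from the start if there was none. They are thus on the side of $W$. Lemma 1 and iterated conditioning complete the induction step.

At the end, the findings lacking in any $V\ne R$ lie in the direction of $R$, for the same reason. Lemma 1 therefore applies to the outward pass. □

### 3.2 Distributions of beliefs

Parallel work can be restored by sending each belief together with its distribution over all possible findings. This distribution is the standard measure of Blackwell (1951).

**Proposition 1** *For two sensors, let $Q_j$ be the law of $\mu_j$. The law $\mu$ of $X$ given $(Y_1,Y_2)$ is almost surely a fixed Borel function of $(Q_1,\mu_1,Q_2,\mu_2)$. The law of $\mu$ is a Borel function of $(Q_1,Q_2)$.*

**Proof** Since $X$ and $Y_j$ are independent given $\mu_j$, we can generate $Y_j$ from $X$ by first drawing $\mu_j$ and then applying a kernel that depends on $\mu_j$ alone. Doing so independently for $j=1,2$ shows that $\mu$ is the law of $X$ given $(\mu_1,\mu_2)$.

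The law of $(X,\mu_j)$ is $\nu(dx)Q_j(d\nu)$, and the two beliefs are independent given $X$. By Section 2.1.1 the law of $(X,\mu_1,\mu_2)$ is Borel in $(Q_1,Q_2)$. Conditioning it gives both assertions. □

Note: The findings in different branches at a universe $V$ are independent given $X_V$. Thus $V$ can calibrate a copy of its prior to each incoming belief and combine the results, and its own finding, by Proposition 1. This gives a parallel inward pass. Its messages, however, describe findings that did not occur. The next section shows that such dependence cannot be removed.

## 4 Absorption

### 4.1 A first example

A *fusion rule* for a class of sensors is a function $\Phi:\mathcal P(\mathcal X)^2\to\mathcal P(\mathcal X)$ such that $\Phi(\mu_1,\mu_2)=\mu$ almost surely for every pair in the class. Formula (1) is a fusion rule for sensors with densities. Call a sensor *discrete* if its belief is almost surely carried by a countable set.

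**Proposition 2** *Let $X=(\sigma,z)$ be uniform on $\{0,1\}\times[0,1)$. There is no measurable fusion rule for discrete sensors.*

**Proof** We calculate modulo 1. For $y=(p,q)$, let $\nu_y$ give mass $1/2$ to each of $(0,p)$ and $(1,q)$. Fix $\theta$, draw $Y$ uniformly on the curve $q=2p+\theta$, and draw $X$ from $\nu_Y$. Then $X$ is uniform, so this defines a sensor with belief $\nu_Y$.

Use two copies of this sensor. If $\sigma=0$, then $X$ determines $Y$, and the findings agree. If $\sigma=1$, there are two equally likely values, and the findings agree with probability $1/2$. In both cases the common value is uniform on the curve. When the findings agree, the posterior probability of $\sigma=0$ is therefore $2/3$. For the curve $p=2q+\theta$ it is $1/3$, by symmetry.

Let $F(s,t)$ be the probability that $\Phi(\nu_y,\nu_y)$ assigns to $\sigma=0$ when $y=(s+2t,\,2s+t)$. Since $q=2p-3t$ and $p=2q-3s$,

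$$\begin{aligned}&\text{for every }t,\quad F(s,t)=2/3\ \text{ for almost all }s;\\ &\text{for every }s,\quad F(s,t)=1/3\ \text{ for almost all }t.\end{aligned} \tag{2}$$

If $\Phi$ is measurable, this contradicts Fubini's theorem. □

As in the Borel–Kolmogorov paradox, the missing quantity is a Jacobian. Adding the slope of the curve to the message would repair this example. One might hope that a sufficiently refined notion of likelihood repairs them all.

### 4.2 Local summaries

Let $I\subseteq\{1,\ldots,k\}$. A *local summary* of $I$ is a measurable function

$$m_I\big((\rho_j,y_j)_{j\in I}\big)$$

with values in a Polish space and with the following property. Suppose that, for each $j\in I$, the sensors $\rho_j$ and $\rho'_j$ coincide on $\mathcal X\times E_j$, where $E_j$ is open. Then the two families give the same value of $m_I$ for almost all findings in $\prod_{j\in I}E_j$. The two laws of the findings agree on this set, so the meaning of 'almost all' is unambiguous.

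This is a weak form of the likelihood principle, close to the censoring principle (see Berger and Wolpert 1988). Beliefs are local summaries. So is any measurable limit formed from the measures $\rho(\cdot\times B)$ as a neighbourhood $B$ shrinks to the observed value. A countable list of local summaries is again one. Some restriction on messages is needed, since a leaf could otherwise send its whole table.

**Theorem 2** *Let $k\ge2$, let $X=(\sigma,z)$ be uniform on $\{0,1\}\times C$, and let $\mathcal Y=C\times C$. Choose a local summary $m_I$ for every nonempty proper subset $I$ of $\{1,\ldots,k\}$, and a measurable real function $\Psi$ of these summaries. There are sensors, with each $Y_j$ a continuous function of $X$, for which*

$$\mathbf E\,\big|\Psi\big((m_I)_I\big)-P(\sigma=0\mid Y_1,\ldots,Y_k)\big|\ \ge\ 2^{-2^{k-1}-2}.$$

In particular, consider a universe that absorbs local summaries from two neighbours by a measurable operation. In some network its expected error in the probability of a binary variable is at least $1/16$.

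The sensors will shift digits along infinite sequences of positions. A shift leaves one digit unmatched, and the total surplus of such digits determines the posterior odds. We arrange that no proper subset of the sensors can report this surplus.

### 4.3 Construction

The parameters are $b\in\{0,1\}$, $c=(c_1,\ldots,c_k)\in C^k$ and $w=(u,v)\in C\times C$. Put

$$N_j=\{n: c_j(n)=1\},\qquad N=N_1\cup\cdots\cup N_k.$$

The *type* of a position $n$ is $\{j:n\in N_j\}$. We consider only those $c$ for which every type occurs infinitely often. This condition has probability one. It is preserved when a digit is changed or some $c_i$ is complemented.

The positions of a given nonempty type $\tau$ form a *stream*. The stream is *falling* if $|\tau|+b$ is odd, and *rising* otherwise. Let $\alpha$ send a position to its predecessor in a falling stream and to its successor in a rising stream. Let $F_0$ be the set of first positions of falling streams, and $F_1$ the corresponding set for rising streams. Then $\alpha$ is a bijection from $N\setminus F_0$ to $N\setminus F_1$. With $a=2^{k-1}$,

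$$|F_0|=a-b,\qquad |F_1|=a-1+b. \tag{3}$$

Half of the types containing $j$ have odd size, so $|F_0\cap N_j|=|F_1\cap N_j|$. We complete the restriction of $\alpha$ to a permutation $\alpha_j$ of $N_j$, using the increasing bijection from $F_0\cap N_j$ to $F_1\cap N_j$.

The finding $Y_j$ is the unique pair $(p,q)\in C\times C$ such that

i) $p$ and $q$ vanish outside $N_j$;

ii) on $N_j$ we have $p=z$ if $\sigma=0$, and $q=z$ if $\sigma=1$;

iii) $(q+v)(\alpha_j(n))=(p+u)(n)$ for all $n\in N_j$.

Each digit of $Y_j$ depends on at most two digits of $X$, so the function is continuous. Denote the sensor by $\rho_j^{b,c,w}$.

Let $H$ be the compact group of pairs $(h,h')\in C\times C$ that vanish outside $N$ and satisfy

$$h=0\text{ on }F_0,\qquad h'=0\text{ on }F_1,\qquad h'\circ\alpha=h\text{ on }N\setminus F_0.$$

Such a pair satisfies $h'\circ\alpha_j=h$ on $N_j$ for every $j$. Hence

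$$\rho_j^{b,c,w+g}=\rho_j^{b,c,w},\qquad g\in H. \tag{4}$$

Write $w|_j$ for the pair $w$ with all digits outside $N_j$ set to zero. Let $G$ be the event that there is a $g\in H$ with $Y_j=(w+g)|_j$ for all $j$. On $G$, the findings and $g$ determine each other.

**Lemma 2** *We have $P(G)=3\cdot2^{-a-1}$. Given $G$, the element $g$ has the Haar distribution on $H$. Almost surely on $G$,*

$$P(\sigma=0\mid Y_1,\ldots,Y_k)=(1+b)/3.$$

**Proof** If $\sigma=0$, then $G$ occurs exactly when $z=u$ on $F_0$. In that case $h=z+u$ on $N$, so the digits of $h$ on $N\setminus F_0$ are independent and uniform. These digits parametrize $H$, and $g$ is Haar distributed. The same holds for $\sigma=1$, with $v,F_1,h'$ in place of $u,F_0,h$.

Thus $g$ and $\sigma$ are independent given $G$, and $P(G,\sigma=i)=2^{-|F_i|-1}$. Now use (3). □

### 4.4 The summaries do not reveal the surplus

Let $(c,w)$ be uniform, and put

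$$M_I^b(c,w)=m_I\big((\rho_j^{b,c,w},\,w|_j)_{j\in I}\big).$$

**Lemma 3** *If $I$ is a proper subset, then $M_I^0=M_I^1$ almost surely.*

**Proof** Choose $i\notin I$. Fix $b$ and $c$, and obtain $c'$ by changing one digit of $c_i$. For $j\in I$ the set $N_j$ is unchanged. Only one position changes type, so the permutations $\alpha_j$ and $\alpha'_j$ differ on a finite set $D_j$. Necessarily $\alpha_j(D_j)=\alpha'_j(D_j)$. Choose $L$ such that $D_j\cup\alpha_j(D_j)\subseteq\{1,\ldots,L\}$ for all $j\in I$.

Let $E_j$ be the open set of pairs that agree with $w|_j$ in the first $L$ digits of both components. On $E_j$, condition iii) is the same for $\alpha_j$ and $\alpha'_j$, because for $n\in D_j$ both versions read $0=0$. Consequently $\rho_j^{b,c,w}$ and $\rho_j^{b,c',w}$ coincide on $\mathcal X\times E_j$.

Let $H$ be the group belonging to $(b,c)$, and $H_L$ its subgroup of pairs whose first $L$ digits vanish. This subgroup has finite index, and hence positive Haar measure. By locality and Lemma 2, the two families of sensors give the same summary at the findings $((w+g)|_j)_{j\in I}$ for almost all $g\in H_L$.

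An element $(h,h')$ of $H_L$ also satisfies $h'\circ\alpha'_j=h$ on $N_j$ for $j\in I$. So (4) holds on $H_L$ for both families, and for every $w$ we get

$$M_I^b(c,w+g)=M_I^b(c',w+g)\quad\text{for almost all }g\in H_L.$$

Integration over $w$ gives $M_I^b(c,w)=M_I^b(c',w)$ for almost all $w$.

Thus $M_I^b$ is almost surely unchanged when any one digit of $c_i$ is changed. By Kolmogorov's zero–one law, applied with the other variables fixed, $M_I^b$ is almost surely a function of $w$ and $(c_j)_{j\ne i}$ alone.

Finally, complement all digits of $c_i$ and change $b$. For $j\neq i$, each stream inside $N_j$ remains the same set. The size of its type changes parity, so its direction is also preserved. Hence $\alpha_j$, the sensor and $w|_j$ are unchanged for all $j\in I$. It follows that $M_I^1$ equals $M_I^0$ evaluated at the complemented $c_i$, which almost surely equals $M_I^0$. □

**Proof of Theorem 2** By Lemma 3, the variable $\psi=\Psi((M_I^b)_I)$ is almost surely the same for both values of $b$. By Lemma 2 and (4), the expected error in the network $(b,c,w)$ is at least

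$$P(G)\int_H\Big|\Psi\big((M_I^b(c,w+g))_I\big)-\frac{1+b}{3}\Big|\,dg.$$

Average over $w$, $c$ and $b$. Since $w+g$ is uniform, the result is

$$\frac{P(G)}2\,\mathbf E\Big(\big|\psi-\tfrac13\big|+\big|\psi-\tfrac23\big|\Big)\ \ge\ \frac{P(G)}6=2^{-a-2}.$$

Some network therefore has at least this error. □

## 5 The Number of Rounds

A *belief-passing scheme* follows a schedule fixed in advance. In each round every universe may send finitely many messages to each neighbour. The schedule gives each message a *label* $I$, and the message must almost surely be the belief on the separator given $Y_I$. A message is a measurable function of the sender's prior marginal, its finding, and the messages it received in earlier rounds. The final output is computed in the same way.

The inward pass of JLO, started from a consistent tree and with normalized messages, is of this kind. It brings all evidence to $R$ in as many rounds as the greatest distance from $R$ to a finding.

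**Theorem 3** *Let $T$ be a finite tree, $R$ a vertex and $K$ a nonempty set of vertices. Let $\ell$ be the least length of a walk that visits all of $K$ and ends at $R$.*

*a) On every junction tree of shape $T$ with findings in $K$, a Borel belief-passing scheme gives $R$ its posterior in $\ell$ rounds.*

*b) Place the universe $\{X,Y_j\}$ at each vertex $j$, with the spaces and prior of Theorem 2, and observe $Y_j$ for $j\in K$. Every belief-passing scheme that gives $R$ the posterior of $X$ for all choices of sensors uses at least $\ell$ rounds.*

**Proof** Part a) is Theorem 1.

For b), suppose that vertex $j$ computes the belief on $X$ with label $I$, and that $J=I\setminus\{j\}$ is nonempty. We claim that it has received a message whose label contains $J$.

Make every $Y_i$ with $i\notin J$ constant. The initial data of $j$ are then fixed. A message with label $I'$ is the belief given $Y_{I'\cap J}$, and the computed belief is the one given $Y_J$. If no label contains $J$, the latter is a measurable function of beliefs given proper subsets of $J$, for all sensors in $J$. When $|J|\ge2$ this contradicts Theorem 2. When $|J|=1$ it makes the posterior independent of both the sensor and its finding, which is false. This proves the claim.

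Now suppose that a belief with label $I$ is computed at $j$ after $r$ rounds. We show by induction that some walk of length at most $r$ visits all of $I$ and ends at $j$. If $I\subseteq\{j\}$, the walk of length zero will do. Otherwise a neighbour computed a belief whose label contains $I\setminus\{j\}$ after at most $r-1$ rounds, and we extend its walk by one step. Taking $I=K$ and $j=R$ gives b). □

Note: For a star with findings in $k$ leaves, $\ell=2k-1$ at the centre. For a complete binary tree with findings in its $k$ leaves, $\ell=4k-4-\log_2k$ at the root. With densities, $1$ and $\log_2k$ rounds suffice, respectively.

## 6 Non-measurable Rules

Measurability in Proposition 2 can be examined further. A fusion rule might agree almost everywhere with a Borel function in each network without being measurable as a whole.

**Theorem 4** *For the prior of Proposition 2, the existence of a fusion rule for discrete sensors is independent of ZFC, provided ZFC is consistent. A rule exists under the continuum hypothesis.*

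The two halves of the proof adapt the symmetry argument of Freiling (1986) and the well-ordering construction of Sierpiński (1920).

### 6.1 Non-existence

It is consistent with ZFC that $[0,1)$ has a subset $B$ of positive outer measure and cardinality $\aleph_1$, while no $\aleph_1$ null sets cover $[0,1)$. This holds in the random real model (Bartoszyński and Judah 1995).

Any fusion rule satisfies (2). Choose $s$ outside the exceptional null sets of all $t\in B$. Then $F(s,t)=2/3$ for every $t\in B$, contrary to the second line of (2).

### 6.2 A universal Jacobian

Call a Borel map $f$ from a Borel subset of $\mathcal X$ into $\mathcal X$ *admissible* if inverse images of $\pi$-null sets are null. A Borel set $B$ in its domain is *regular* if $f$ is injective on $B$ and maps null subsets of $B$ to null sets.

On a regular set, the measure $B'\mapsto\pi(f(B'))$ has a positive finite density $\Delta_f$ with respect to $\pi$. These densities agree almost everywhere on overlaps. Take a countable union of regular sets of greatest measure, and put $\Delta_f=\infty$ outside it. For admissible $f$ and $f'$ we have:

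a) $\Delta_f=\Delta_{f'}$ almost everywhere on $\{f=f'\}$, since the definition involves only restrictions of the maps.

b) The set $\{s:f'(f(s))=s\}$ is regular for $f$, and its image is regular for $f'$, since the two maps are mutually inverse there. On this set $\Delta_f(s)\Delta_{f'}(f(s))=1$ almost everywhere, by the chain rule.

Assume the continuum hypothesis, and well-order the admissible maps so that each has countably many predecessors. Given $(s,x)$, take the first $f$ with $f(s)=x$ or $f(x)=s$. One exists, since maps defined at a single point are admissible. Put $\Delta(s,x)=\Delta_f(s)$ if $f(s)=x$, and $\Delta(s,x)=1/\Delta_f(x)$ otherwise.

Applying a) and b) to an admissible $f$ and its countably many predecessors gives

$$\Delta(s,f(s))=\Delta_f(s),\qquad \Delta(f(s),s)=1/\Delta_f(s)\qquad\text{for almost all }s. \tag{5}$$

The rule is as follows. Let $Z$ be the set of common atoms of $\mu_1$ and $\mu_2$, and put $e(x)=\mu_1\{x\}\mu_2\{x\}$. Choose an *anchor*, that is, an $s\in Z$ with $\Delta(s,x)>0$ for all $x\in Z$. Return the distribution on $Z$ proportional to $e(x)/\Delta(s,x)$. If there is no anchor or normalization fails, return $\pi$.

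### 6.3 Correctness

Fix two discrete sensors. By Proposition 1, $\mu$ is the law of $X$ given $(\mu_1,\mu_2)$. Almost surely $X\in Z$, so $\mu$ is carried by $Z$ and $X$ is one of its atoms. We shall use the following consequence:

(∗) An almost sure property of $(X,\mu_1,\mu_2)$ holds almost surely with every atom of $\mu$ in place of $X$.

Let $A(s)$ be the countable set of atoms of $\mathbf E(\mu_1\mid X=s)$. Given $X=s$ and $\mu_2$, each of the countably many atoms of $\mu_2$ outside $A(s)$ has probability zero of being an atom of $\mu_1$. Hence $Z\subseteq A(X)$ almost surely.

By the Lusin–Novikov theorem, a Borel set with countable sections is a countable union of Borel graphs. So $\{(s,x):x\in A(s)\}$ is the union of the graphs of Borel maps $f_1,f_2,\ldots$. These maps are admissible: if $\pi(B)=0$, then $\mu_1(B)=0$ almost surely, and $A(s)$ misses $B$ for almost all $s$.

We claim that almost surely

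$$\frac{\mu\{x\}}{\mu\{X\}}=\frac{e(x)}{e(X)\,\Delta(X,x)}\qquad\text{for all }x\in Z. \tag{6}$$

It suffices to consider $x=f(X)$, where $f$ is one of the $f_n$.

First let $B$ be regular for $f$. Let $t$ be one of $\mu_1$, $\mu_2$ and $(\mu_1,\mu_2)$. Write $\nu$ for the law of $X$ given $t$, and $Q^s$ for the law of $t$ given $X=s$. For Borel $\varphi\geq0$, evaluate

$$\mathbf E\sum_{s\in B}\varphi(s,t)\,\nu\{s\}\,\nu\{f(s)\}$$

in two ways, regarding first $s$ and then $f(s)$ as the value of $X$. This gives, for almost all $s\in B$ and with $x=f(s)$, the identity of measures

$$\nu\{x\}\,Q^s(dt)=\Delta_f(s)\,\nu\{s\}\,Q^x(dt).$$

For $t=(\mu_1,\mu_2)$ the measure $Q^s$ is the product of the two separate ones. Multiplying the two separate identities, and also using the joint identity, we obtain

$$e(x)\,Q^s=\Delta_f(s)^2e(s)\,Q^x,\qquad \mu\{x\}\,Q^s=\Delta_f(s)\,\mu\{s\}\,Q^x.$$

Therefore $\mu\{s\}e(x)=\Delta_f(s)e(s)\mu\{x\}$ holds $Q^s$-almost surely. With (5), this proves (6) where $\Delta_f(X)$ is finite.

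Next suppose that $f(X)$ is an atom of $\mu$. By (∗), $Z\subseteq A(f(X))$, so $f_n(f(X))=X$ for some $n$. By b), $\Delta_f(X)$ is then almost surely finite. Thus both sides of (6) vanish where $\Delta_f(X)=\infty$, and the claim is proved.

By (5), $X$ is almost surely an anchor. If $s\in Z$ has $\mu\{s\}=0$, then (6) gives $\Delta(X,s)=\infty$ and (5) gives $\Delta(s,X)=0$, so $s$ is not an anchor. The chosen anchor is therefore an atom of $\mu$. By (∗), equation (6) holds with it in place of $X$, and the rule returns $\mu$.

Since the continuum hypothesis is consistent with ZFC, Theorem 4 follows. □

## 7 Conclusion

The density assumption in JLO is not needed for local updating as such, but their parallel inward pass depends on it. In networks with arbitrary kernels, no measurable operation can absorb local summaries from two branches. Exact updating remains possible by visiting the findings one after another, or by sending information about findings that did not occur. Among measurable schemes that pass beliefs on a fixed schedule, the first method is optimal in the worst case on every tree.

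Two questions are left open. We do not know whether the bound on rounds extends to interactive schemes whose messages are local but need not be beliefs. Nor do we know whether the continuum hypothesis yields a fusion rule for all sensors.
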